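# The Optimal Error Exponent for Learning in Networks with Logarithmically Many Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that communicate at geometrically spaced times, and so use about $\log_a t$ rounds by time $t$, can learn an unknown state exponentially fast. We determine the best error exponent that any protocol can achieve with this many rounds on every sample path, even if the agents choose when to communicate from their data. Signals take finitely many values, their joint likelihoods are positive and known, and a round may carry information across the whole network. For any number of agents and hypotheses, and any correlation across agents, the optimal exponent is given by the growth rate of a deterministic operator whose state has one coordinate per hypothesis. For conditionally independent signals, if some agent cannot distinguish the hardest pair of hypotheses, the exponent lies between $C/a$ and $(C+K_{\max})/a$. Here $C$ is the centralized exponent, $C/a$ is the best exponent of a fixed schedule, and $K_{\max}$ is the relative entropy of a single agent. For two hypotheses, identical independent symmetric sources, and at least one uninformed agent, we obtain closed forms for a range of parameters, and for all parameters in the limit of weak binary signals. With one weak source, the optimal fraction of the centralized exponent is $4a/(a+1)^2$.

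## I. Introduction

In distributed hypothesis testing, each agent in a network receives private signals about an unknown state, and typically needs help from the others to identify it [1]–[3]. Since communication is expensive, one would like to know what each round of it buys. Mitra, Richards, and Sundaram [4] showed that very few rounds suffice. Under their min-rule, beliefs on false hypotheses decay exponentially even if the intervals between rounds grow geometrically at an arbitrary rate $a$. They also asked for the trade-off between the sparsity of communication and the speed of learning. An event-triggered version of the rule was developed in [5].

These works give guarantees for particular algorithms, and leave three questions open. (i) What is the fastest learning that *any* protocol can achieve with the same number of rounds? (ii) When should the agents communicate to achieve it? (iii) How much is lost by fixing the schedule in advance? The decay rate of beliefs cannot be used to answer them, since raising beliefs to a power inflates that rate without changing any decision [6]. We therefore use the exponent of the error probability. The main difficulty is that, under event-triggering, silence carries information and costs nothing. Our **contributions** are as follows.

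We characterize the optimal exponent $E^\star(a)$ over all protocols that use at most $(1+o(1))\log_a t$ rounds on every sample path (Theorem 1). The model has finite signal spaces, known positive joint likelihoods, and rounds that allow a network-wide exchange. The formula is variational, and comes with a matching rule: an agent calls a round when its own data prove that a common potential has grown by the factor $a$.

We then bound the value of event-triggering (Theorem 2). Suppose that signals are conditionally independent and that some agent cannot distinguish the hardest pair of hypotheses. Then no protocol beats the geometric schedule with pooled data by more than the relative entropy of one agent, divided by $a$. For every model in which some agent cannot learn alone, we also identify $\lim_{a\to\infty}aE^\star(a)$.

Finally, we study two hypotheses with $r$ identical, independent, symmetric sources and at least one uninformed agent. We compute $E^\star(a)$ whenever $a\ge r-1$ (Theorem 3), and for all $a$ and $r$ in the limit of weak binary signals (Corollary 1). In this limit, the loss near $a=1$ is quadratic in $a-1$, whereas for fixed schedules it is linear.

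To our knowledge, the optimal exponent under such a budget was not known even for one source and one listener. The converse of [7] concerns communication at every time-step, where the loss is a constant factor in the error probability. Level-triggered sampling [8] concerns a single terminal decision, whereas our agents must decide well at all times. In a consensus problem, [9] found that a level-triggered rule loses its advantage over periodic sampling when there are many agents.

Our proofs borrow the rectangle argument of communication complexity [10], the local safe zones of distributed monitoring [11], the marginal-constrained divergences of zero-rate testing [12], and the Collatz–Wielandt viewpoint of nonlinear Perron–Frobenius theory [13].

## II. Model and Problem Formulation

**Observation Model:** Let $\mathcal V=\{1,\dots,n\}$ be the set of agents, and $\Theta$ a finite set of at least two hypotheses. At each time $t\ge1$, agent $i$ observes a signal $s_{i,t}$ in a finite set $\mathcal S_i$. Under the law $\mathbb P^\theta$, the profiles $s_t\in\mathcal S=\prod_i\mathcal S_i$ are i.i.d. with distribution $l(\cdot|\theta)$. These distributions are strictly positive, distinct, and known to the agents. We call the signals *independent* if each $l(\cdot|\theta)$ is the product of its marginals $l_i(\cdot|\theta)$.

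For a distribution $R$ on $\mathcal S$, let $R_i$ be its $i$-th marginal. We write $D_\theta(R)=D(R\|l(\cdot|\theta))$ for the relative entropy, and $D(R)=(D_\theta(R))_{\theta\in\Theta}$. Note that $0\le D_\theta(R)\le B\triangleq\max_{s,\theta}\log(1/l(s|\theta))$.

**Definition 1 (Source agents [4]).** Agent $i$ is a source for the pair $\{\theta,\theta'\}$ if $K_i(\theta,\theta')\triangleq D(l_i(\cdot|\theta)\|l_i(\cdot|\theta'))>0$.

**Communication Model:** The agents are linked by a strongly-connected graph. They may share a random seed, which is independent of the signals and whose law does not depend on $\theta$. After receiving its signal at time $t$, each agent may *call a round*, based on everything it knows. If anyone calls, a round takes place, in which the agents may exchange any messages over any number of hops. Otherwise nothing is sent. Each agent $i$ then outputs a decision $\hat\theta_{i,t}\in\Theta$.

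The one-hop exchanges of [4], [5] are special cases of rounds, so our impossibility results cover them. Our achievability results use network-wide rounds.

Let $N(t)$ be the largest number of rounds up to time $t$, over all seeds and signal sequences. A protocol has *budget* $a>1$ if $\limsup_{t\to\infty}N(t)/\log_at\le1$, as the schedule of [4] does. Its *exponent* is

$$
\liminf_{t\to\infty}-\frac1t\log\max_{i\in\mathcal V,\ \theta\in\Theta}\mathbb P^\theta(\hat\theta_{i,t}\ne\theta).
$$

Our **objective** is to find $E^\star(a)$, the supremum of the exponent over protocols with budget $a$.

We use two standard facts [14, Ch. 11].

- **(F1)** Under $\mathbb P^\theta$, a given block of $\Delta$ profiles has empirical distribution $R$ with probability at most $e^{-\Delta D_\theta(R)}$.
- **(F2)** For a pair $e$ of hypotheses, let $C(e)=\min_R\max_{\theta\in e}D_\theta(R)$ be the Chernoff information. Every test between the two, based on $t$ profiles, has maximal error at least $e^{-tC(e)-o(t)}$. The maximum-likelihood test has error at most $e^{-tC(e)}$.

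The centralized exponent is thus $C\triangleq\min_eC(e)>0$.

## III. A Potential-Triggered Learning Rule

Fix a target exponent $E>0$. Let $\mathbf 1\in\mathbb R^\Theta$ be the all-ones vector, and set $f(R)=D(R)-E\mathbf 1$. Inequalities between vectors are coordinatewise.

The agents maintain a *reserve* $x\in\mathbb R^\Theta$, which changes by $\Delta f(R)$ over a block of length $\Delta$ with empirical distribution $R$. When $x_\theta>0$, the data are so unlikely under $\theta$ that the agents can afford to reject $\theta$. The next definition describes when silence cannot last.

**Definition 2 (Traps).** A trap at $x$ consists of a real duration $\Delta>0$ and a finite set $\mathcal R$ of distributions on $\mathcal S$, for which there exist hypotheses $\theta\ne\theta'$ and distributions $Q,Q'$ on $\mathcal S$ such that:

- **(T1)** $x_\theta+\Delta f_\theta(Q)\le0$ and $x_{\theta'}+\Delta f_{\theta'}(Q')\le0$;
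- **(T2)** $Q_i=Q'_i$ for some agent $i$;
- **(T3)** for every agent $v$, each of $Q_v$ and $Q'_v$ is the $v$-th marginal of some member of $\mathcal R$.

We call $Q,Q'$ the *witnesses* of the trap, and the vectors $x+\Delta f(R)$, $R\in\mathcal R$, its *successors*.

Thus, data resembling $Q$ require the decision $\theta$, data resembling $Q'$ require $\theta'$, and agent $i$ cannot tell which has occurred. Someone must call a round in one of these two cases. Since the caller sees only its own signals, it will also call under some member of $\mathcal R$. At most $2n$ members are ever needed.

For $V:\mathbb R^\Theta\to[0,\infty]$, define

$$
(\mathcal TV)(x)=\inf_{(\Delta,\mathcal R)\text{ a trap at }x}\ \max_{R\in\mathcal R}V(x+\Delta f(R)),
$$

with $\inf\emptyset=\infty$. Let $U(x)=\max\{0,\max_\theta x_\theta\}$, and define the growth rate

$$
\Lambda(E)=\inf_{k\ge1}\big[(\mathcal T^kU)(\mathbf 1)\big]^{1/k}.\tag{1}
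$$

**Definition 3 (Potentials).** An $(a,E)$-potential is a function $V$ with $0\le V\le U$, $V(\mathbf 1)=1$, and $\mathcal TV\ge aV$.

Given a potential, the rule is as follows. All agents store the time $\tau$ of the last round and the reserve $x$, starting from $\tau=0$ and $x=\mathbf 1$. At time $t$, let $\Delta=t-\tau$, and let $\hat R$ be the empirical distribution of $s_{\tau+1},\dots,s_t$. Agent $v$ knows $\hat R_v$, and everyone knows the *silent zones*

$$
Z_v=\{R_v:\ V(x+\Delta f(R))<aV(x)\},\qquad v\in\mathcal V.\tag{2}
$$

- **Calling a round:** Agent $v$ calls if and only if $\hat R_v\notin Z_v$.
- **Update in a round:** The agents pool their signals, set $x\leftarrow x+\Delta f(\hat R)$ and $\tau\leftarrow t$, and repeat their previous decisions (initially arbitrary).
- **Decision without a round:** Agent $i$ regards $\theta$ as *plausible* if some $Q$ satisfies $Q_i=\hat R_i$, $Q_v\in Z_v$ for all $v$, and $x_\theta+\Delta f_\theta(Q)\le0$. It outputs a plausible hypothesis, or any hypothesis if there is none.

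**Remark 1.** For independent signals, $\hat R$ may be replaced by the product of its marginals. Each agent then contributes only its signal counts, or $O(\log t)$ bits, to a round. The analysis below is the same, with (F1) applied to each agent separately.

## IV. Main Results and Discussion

The proofs of the two theorems in this section appear in Section V.

**Theorem 1.** *Consider the model of Section II, and let $a>1$ and $E>0$.*

- ***(Achievability)*** *If $\Lambda(E)\ge a$, then an $(a,E)$-potential exists. With any such potential, the rule of Section III satisfies*
$$
N(t)\le\log_a(1+Bt),\qquad\max_{i,\theta}\mathbb P^\theta(\hat\theta_{i,t}\ne\theta)\le e^{-Et+O(\log^2t)}.
$$
- ***(Converse)*** *If $\Lambda(E)<a$, then every protocol with exponent greater than $E$ satisfies $\liminf_{t\to\infty}N(t)/\log_at>1$.*

*Consequently,*

$$
E^\star(a)=\sup\{E>0:\Lambda(E)\ge a\}.\tag{3}
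$$

To state explicit consequences, let $\mathcal A$ be the set of pairs of hypotheses for which at least one agent is not a source. If $\mathcal A$ is empty, every agent can learn without communicating. For an agent $v$, a hypothesis $\vartheta$, and a pair $e$, define

$$
g(v,\vartheta,e)=\min\Big\{\max_{\theta\in e}D_\theta(R):\ R_v=l_v(\cdot|\vartheta)\Big\}.
$$

This is the Chernoff information with the marginal of one agent held fixed. It lies in $[C,B]$.

**Theorem 2.** *Suppose $\mathcal A\ne\emptyset$.*

*(i) For every $a>1$ and $e\in\mathcal A$,*

$$
\frac Ca\le E^\star(a)\le\frac1a\max_{v\in\mathcal V,\ \vartheta\in e}g(v,\vartheta,e).
$$

*(ii) Suppose the signals are independent, and some $\{\theta,\theta'\}\in\mathcal A$ has Chernoff information $C$. Then the best exponent of a protocol with budget $a$ and deterministic round times is $C/a$, while*

$$
E^\star(a)\le\frac{C+K_{\max}}a,\qquad K_{\max}=\max_{v\in\mathcal V}\max\{K_v(\theta,\theta'),K_v(\theta',\theta)\}.\tag{4}
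$$

*(iii) There is a unique $\Gamma>0$ for which the finite system*

$$
\Gamma\,\pi(e)=\max_{v\in\mathcal V,\ \vartheta\in e}\ \min_{e'\in\mathcal A}\ g(v,\vartheta,e')\,\pi(e'),\qquad e\in\mathcal A,\tag{5}
$$

*has a positive solution $\pi$. Moreover, $\lim_{a\to\infty}aE^\star(a)=\Gamma$.*

**Implications of Theorem 1:** A protocol may use its whole history, randomize, encode information in its timing, and change decisions during silence. Theorem 1 shows that, for the exponent, all of this reduces to a deterministic problem on $\mathbb R^\Theta$. Each iterate in (1) gives an upper bound on $\Lambda(E)$, and each potential gives a lower bound. We make no claim about the complexity of evaluating (1) in general.

**Implications of Theorem 2:** When $\mathcal A\ne\emptyset$, part (i) shows that $N(t)=o(\log t)$ forces a zero exponent. The logarithmic number of rounds in [4] is therefore of the right order among all protocols.

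In (4), $C$ aggregates the information of all agents, whereas $K_{\max}$ belongs to one agent. When information is spread over many weak sources, so that $K_{\max}\ll C$, the geometric schedule with pooled data is nearly optimal for every $a$ at once.

For two hypotheses, (5) is a single equation, and the upper bound in (i) is sharp as $a\to\infty$. If in addition the signals are independent and there is only one source, then $\Gamma=K_{\max}$. In that case event-triggering replaces the Chernoff information by the larger of the two relative entropies.

## V. Proofs of the Main Results

We first record some elementary properties. The operator $\mathcal T$ preserves order and commutes with multiplication by positive constants. A trap at $y$ is also a trap at every $x\le y$, with smaller successors. For $c>0$, $(\Delta,\mathcal R)$ is a trap at $x$ if and only if $(c\Delta,\mathcal R)$ is a trap at $cx$. Hence each $\mathcal T^kU$ is nondecreasing and positively homogeneous of degree one. It follows that

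$$
\mathcal T^kU\le(\mathcal T^kU)(\mathbf 1)\cdot U\qquad\text{whenever }(\mathcal T^kU)(\mathbf 1)<\infty.\tag{6}
$$

**Lemma 1.** *An $(a,E)$-potential exists if and only if $\Lambda(E)\ge a$.*

*Proof.* If $V$ is a potential, then $\mathcal T^kU\ge\mathcal T^kV\ge a^kV$, so $\Lambda(E)\ge a$.

Conversely, suppose $\Lambda(E)\ge a$. Set $W_0=U$ and $W_{k+1}=\min\{U,a^{-1}\mathcal TW_k\}$. These functions decrease to a limit $W$ with $0\le W\le U$. For every trap at $x$ and every $k$,

$$
aW(x)\le\max_{R\in\mathcal R}W_k(x+\Delta f(R)).
$$

Since $\mathcal R$ is finite, letting $k\to\infty$ gives $aW\le\mathcal TW$. It remains to show that $W(\mathbf 1)=1$.

Suppose instead that $W_k(\mathbf 1)=\rho<1$ for some $k$. Then there is a trap at $\mathbf 1$, so (6) bounds $\mathcal TU$ by a multiple of $U$. The numbers $u_j=a^{-j}(\mathcal T^jU)(\mathbf 1)$ are therefore finite, and $u_j\ge1$ by (1). We claim that

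$$
a^{-j}\mathcal T^jU\le\max\{u_j,\dots,u_{j-q}\}\,W_q\qquad\text{for all }j\ge q\ge0.
$$

For $q=0$, this is (6). To pass from $q$ to $q+1$, apply $a^{-1}\mathcal T$ to the claim for $(j-1,q)$, and combine the result with $a^{-j}\mathcal T^jU\le u_jU$.

Evaluate the claim at $\mathbf 1$ with $q=k$. Since $u_j>\rho u_j$, we obtain $u_j\le\rho\max\{u_{j-1},\dots,u_{j-k}\}$ for all $j\ge k$. This forces $u_j\to0$, a contradiction. ∎

**Lemma 2.** *With any $(a,E)$-potential, the rule of Section III satisfies the bounds in Theorem 1.*

*Proof.* If agent $v$ calls a round, then $\hat R_v\notin Z_v$, so (2) gives $V(x+\Delta f(\hat R))\ge aV(x)$. If $k$ rounds have occurred by time $t$, then $a^k\le V(x)\le U(x)\le1+Bt$. This bounds $N(t)$.

Consider a time $t$ without a round. Each agent has at most one plausible hypothesis. Indeed, two plausible hypotheses would supply $Q,Q'$ satisfying (T1) and (T2). By (2), we could then satisfy (T3) using finitely many $R$ with $V(x+\Delta f(R))<aV(x)$. This contradicts $\mathcal TV\ge aV$.

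Since nobody called, $\hat R_v\in Z_v$ for all $v$. If $x_\theta+\Delta f_\theta(\hat R)\le0$, the choice $Q=\hat R$ makes $\theta$ plausible, and every agent outputs $\theta$. Now cut $\{1,\dots,t\}$ into blocks at the round times, with lengths $\Delta_j$ and empirical distributions $\hat R^j$. We have shown that an error under $\theta$ requires

$$
\sum_j\Delta_jD_\theta(\hat R^j)>Et-1.\tag{7}
$$

There are at most $L=1+\lfloor\log_a(1+Bt)\rfloor$ blocks. The count vector of a block determines its length and its empirical distribution, and there are at most $(t+1)^{|\mathcal S|L}$ lists of count vectors. By (F1) and independence over time, each fixed list satisfying (7) has probability at most $e^{1-Et}$. The probability of an error with no round at time $t$ is thus at most $(t+1)^{|\mathcal S|L}e^{1-Et}$.

For large $t$, at least one of the last $L$ time-steps has no round, and the decision at $t$ is the one made at the latest such step. A union bound over these $L=O(\log t)$ steps completes the proof. ∎

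**Lemma 3.** *If $\Lambda(E)<b$ and $b>1$, then every protocol with exponent greater than $E$ satisfies $N(t)\ge\log_bt-O(1)$.*

*Proof.* **Step 1: a tree of traps.** Choose $k$ with $(\mathcal T^kU)(\mathbf 1)<b^k$. Unfolding the definition of $\mathcal T$ gives a finite tree of depth $k$ whose root is labeled $\mathbf 1$. Each internal node carries a trap at its label, its children are labeled by the successors, and every leaf label is at most $b^k\mathbf 1$.

Extend the tree indefinitely as follows. At each node of depth $qk$, $q\ge1$, raise the label to $b^{qk}\mathbf 1$ and attach a copy of the original tree scaled by $b^{qk}$. Finally, scale all labels and durations by a constant $\lambda\ge1$, to be chosen later.

A branch of this tree specifies traps $(\Delta_j,\mathcal R_j)$ and choices $R^j\in\mathcal R_j$ for $j\ge1$. There are constants $c_1,c_2>0$, independent of $\lambda$ and of the branch, such that

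$$
c_1\lambda b^j\le\Delta_j\le c_2\lambda b^j.\tag{8}
$$

The label of the node carrying the $j$-th trap is at least $\sum_{h<j}\Delta_hf(R^h)$, so (T1) also holds at this sum. All members and witnesses of the traps come from one finite set of distributions.

Divide time into consecutive blocks of lengths $\lceil\Delta_j\rceil$, ending at times $t_j$. Let $\nu_j$ be the law of the seed and the first $t_j$ profiles when the profiles are drawn independently, with distribution $R^h$ in block $h$. Let $G_j$ be the event that each of the first $j$ blocks contains a round. With $\kappa=1/(16n^2)$, we will construct a branch on which

$$
\nu_j(G_j)\ge\kappa^j\qquad\text{for all }j\ge0.\tag{9}
$$

This proves the lemma, since it gives $N(t_j)\ge j$, while $t_j=O(b^j)$ by (8).

**Step 2: a round or an error.** The case $j=0$ is trivial. Assume (9) for $j-1$, and let $\theta,\theta',Q,Q',i$ be as in Definition 2 for the $j$-th trap.

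Fix a history $z$, consisting of the seed and all profiles up to $t_{j-1}$. Let $A_v(z)$ be the set of signal strings of agent $v$ in block $j$ on which it would call a round if nobody else did. The block contains a round if and only if the string of some agent $v$ lies in $A_v(z)$.

Call $z$ *loud* if, for some $v$, the set $A_v(z)$ has probability at least $1/(4n)$ under i.i.d. sampling from $Q_v$ or from $Q'_v$. Otherwise call $z$ *quiet*.

Suppose the loud histories in $G_{j-1}$ have $\nu_{j-1}$-mass at least $\kappa^{j-1}/2$. One of the $2n$ marginals then accounts for mass at least $\kappa^{j-1}/(4n)$. By (T3), we can choose $R^j\in\mathcal R_j$ with that marginal. This gives $\nu_j(G_j)\ge\kappa^{j-1}/(16n^2)$, which is (9).

Otherwise, the quiet histories have mass at least $\kappa^{j-1}/2$. If block $j$ contains no round, then $\hat\theta_{i,t_j}=\phi(z,y)$ for a function $\phi$ of $z$ and the string $y$ of agent $i$. Extend $\phi$ arbitrarily to all strings. Under the common marginal $Q_i=Q'_i$, one of the events $\{\phi\ne\theta\}$ and $\{\phi\ne\theta'\}$ has probability at least $1/2$. After exchanging the primed and unprimed objects if necessary, the first alternative holds for quiet histories of mass at least $\kappa^{j-1}/4$.

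Let $\nu$ extend $\nu_{j-1}$ by drawing block $j$ i.i.d. from $Q$. Given a quiet history, a union bound shows that a round occurs in this block with probability at most $1/4$. Hence

$$
\nu(\hat\theta_{i,t_j}\ne\theta)\ge\frac{\kappa^{j-1}}4\Big(\frac12-\frac14\Big)\ge\kappa^j.\tag{10}
$$

**Step 3: ruling out (10).** Choose $\epsilon>0$ such that the exponent of the protocol exceeds $E+2\epsilon$. Under $\nu$, the variable $Y=\log(d\nu/d\mathbb P^\theta)$ is a sum of $t_j$ independent terms, bounded uniformly in $j$ and $\lambda$. By (T1), its mean is at most $Et_j+Bj$, where $Bj$ accounts for rounding the durations.

Hoeffding's inequality gives $\nu(Y>(E+\epsilon)t_j+Bj)\le e^{-ct_j}$, with $c>0$ independent of $j$ and $\lambda$. So (10) implies

$$
\mathbb P^\theta(\hat\theta_{i,t_j}\ne\theta)\ge(\kappa^j-e^{-ct_j})\,e^{-(E+\epsilon)t_j-Bj}.
$$

By (8), as $\lambda\to\infty$ we have $t_j\to\infty$ and $j/t_j\to0$, uniformly over $j\ge1$ and over branches. Thus a single large $\lambda$ makes the right side at least $e^{-(E+2\epsilon)t_j}$ and the left side smaller than this, for every $j$. For this $\lambda$, (10) is impossible, and the induction goes through. ∎

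*Proof of Theorem 1.* Achievability follows from Lemmas 1 and 2. For the converse, apply Lemma 3 with $\max\{1,\Lambda(E)\}<b<a$. The two statements together give (3). ∎

To evaluate (3), we use the following test.

**Lemma 4.** *Let $X$ be a nonempty finite set of vectors with positive coordinates, and let $b>0$. Suppose every $x\in X$ has a trap each of whose successors is at most $bx'$ for some $x'\in X$. Then $\Lambda(E)\le b$.*

*Proof.* By induction, monotonicity, and homogeneity, $\mathcal T^kU\le b^k\max_XU$ on $X$. Since $\mathbf 1\le cx$ for some $c>0$ and $x\in X$, we get $(\mathcal T^kU)(\mathbf 1)=O(b^k)$. ∎

*Proof of Theorem 2.* **(i)** Pool all data at the times $\lceil a^k\rceil$, and hold the maximum-likelihood decision in between. The decision at time $t$ uses at least $t/a$ profiles, so (F2) gives the lower bound.

For the upper bound, we may assume $\Theta=e$, because a protocol for $\Theta$ yields one for $e$ with no larger errors. At $x=\mathbf 1$, take $\Delta=1/E$, take the two likelihoods as witnesses, and let $\mathcal R$ consist of the minimizers defining $g(v,\vartheta,e)$. Condition (T2) holds because $e\in\mathcal A$. The successors are $D(R)/E$, so $\Lambda(E)\le\max_{v,\vartheta}g(v,\vartheta,e)/E$. Now apply (3).

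**(ii)** Let $e=\{\theta,\theta'\}$. For independent signals, replacing $R$ by the product of its marginals does not increase any divergence. So $C(e)$ is attained by a product distribution. Replacing its $v$-th factor by $l_v(\cdot|\vartheta)$, with $\vartheta\in e$, raises each of its two divergences by at most $K_{\max}$. Thus $g(v,\vartheta,e)\le C+K_{\max}$, and (4) follows from (i).

Next consider deterministic round times $t_k$, and an agent that is not a source for $e$. Its signals after a round are independent of the past and have the same law under both hypotheses. If there are finitely many rounds, its exponent is therefore zero. Otherwise, for each $b\in(1,a)$, the budget forces $t_{k+1}\ge bt_k$ infinitely often. By (F2), its maximal error at time $t_{k+1}-1$ is at least $e^{-Ct_k-o(t_k)}$. The exponent is thus at most $C/a$, which the protocol in (i) attains.

**(iii)** The right side of (5) is continuous in $\pi$, and lies between $C\min\pi$ and $B\min\pi$. After normalization, it maps the compact convex set of probability vectors whose coordinate ratios are at most $B/C$ into itself. Brouwer's theorem gives a solution $(\Gamma,\pi)$. We prove the limit for any solution, which also shows that $\Gamma$ is unique. Scale $\pi$ so that $\min_{\mathcal A}\pi=1$.

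*Upper bound.* Let $M=\max\{1,B/\Gamma\}$. For $e\in\mathcal A$, let $x^e$ have coordinates $1/\pi(e)$ on $e$ and $M$ elsewhere. Form a trap at $x^e$ with $\Delta=1/(E\pi(e))$ and the two likelihoods of $e$ as witnesses.

For each $v$ and $\vartheta\in e$, (5) provides $e'\in\mathcal A$ with $g(v,\vartheta,e')\pi(e')\le\Gamma\pi(e)$. Put the corresponding minimizer in $\mathcal R$. Its successor is at most $M+\Gamma/(E\pi(e'))$ on $e'$, and at most $M+B/E$ elsewhere. It is therefore at most $(\Gamma/E+c)x^{e'}$, where $c=M\max_{\mathcal A}\pi$. Lemma 4 gives $\Lambda(E)\le\Gamma/E+c$, so $E^\star(a)\le\Gamma/(a-c)$ for $a>c$.

*Lower bound.* Set $\pi(e)=B/C$ for pairs $e\notin\mathcal A$. Since $C\le g\le B$, including these pairs does not change the inner minimum in (5). Fix $\eta\in(0,1/2)$, and let

$$
V(x)=\max\Big\{0,\ \min_e\pi(e)\Big[(1-\eta)\max_{\theta\in e}x_\theta+\eta\min_{\theta\in e}x_\theta\Big]\Big\},
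$$

where $e$ ranges over all pairs. Then $V\le U$ and $V(\mathbf 1)=1$. Put $E=(1-2\eta)\Gamma/a$ and $\delta=E(1+1/\eta)$, so that $\delta\to0$ as $a\to\infty$.

Suppose $V(x)>0$, and consider a trap at $x$ with pair $e=\{\theta,\theta'\}$. By (T1), $x_\theta,x_{\theta'}\le\Delta E$. This gives $V(x)\le\pi(e)\Delta E$. Every bracket in $V(x)$ is positive, so pairing any negative coordinate with a different member of $e$ also gives $x\ge-(\Delta E/\eta)\mathbf 1$.

Using (T1) again, we get $D_\theta(Q),D_{\theta'}(Q')\le\delta$. For small $\delta$, (T2) then forces $e\in\mathcal A$. Take $(v,\vartheta)$ attaining the maximum in (5) for this $e$. By (T3), some $R\in\mathcal R$ has $D(R_v\|l_v(\cdot|\vartheta))\le\delta$.

By compactness, $\max_{\zeta\in e'}D_\zeta(R)\ge g(v,\vartheta,e')-o(1)$ for every pair $e'$, uniformly over such $R$ as $\delta\to0$. The corresponding successor $y$ satisfies $y\ge\Delta(D(R)-\delta\mathbf 1)$. Hence, for all large $a$,

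$$
V(y)\ge\Delta\big[(1-\eta)\Gamma\pi(e)-o(1)\big]\ge\Delta(1-2\eta)\Gamma\pi(e)\ge aV(x).
$$

So $V$ is an $(a,E)$-potential, and $aE^\star(a)\ge(1-2\eta)\Gamma$ for all large $a$. Letting $\eta\to0$ completes the proof. ∎

## VI. The Impact of Information Dispersion on the Trade-Off

Theorem 2 suggests that event-triggering is most useful when few agents hold the information. We now quantify this effect.

Throughout this section, $\Theta=\{0,1\}$ and the signals are independent. There are exactly $r$ sources, with $1\le r<n$, and they have the same likelihoods $P_0,P_1$. These are *symmetric*, meaning that a permutation of the signal space exchanges them. Define

$$
\psi(s)=-\log\sum_yP_0(y)^{1-s}P_1(y)^s,\qquad s\in[0,1].
$$

This function is smooth and strictly concave, with $\psi(s)=\psi(1-s)$ and $C=r\psi(1/2)$.

**Theorem 3.** *In the above setting, let $w=1+r(a-1)$ and $F(p)=(r-1)\psi(p)+w\,\psi\big(\frac{1-p}w\big)$. Then*

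$$
E^\star(a)\ge\frac1a\max_{1/(a+1)\le p\le1}F(p).\tag{11}
$$

*Equality holds if $a\ge r-1$, and also if $F'(1/(a+1))\ge0$. In particular, it holds for all $a>1$ when $r\le2$. For a single source,*

$$
E^\star(a)=\psi\Big(\frac1{a+1}\Big).
$$

*Proof.* Let $q_s\propto P_0^{1-s}P_1^s$. For every distribution $q$,

$$
(1-s)D(q\|P_0)+sD(q\|P_1)=\psi(s)+D(q\|q_s)\ge\psi(s).\tag{12}
$$

Also, $D_\theta(R)\ge\sum_vD(R_v\|P_\theta)$. Here and below, sums over $v$ run over the sources.

**Step 1: a potential.** Let $p$ maximize $F$ in (11), and set $E=F(p)/a$ and $\sigma=(1-p)/a$. Write $x[s]=(1-s)x_0+sx_1$, and let

$$
V(x)=\max\{0,\ x[\sigma],\ x[1-\sigma]\}.
$$

Then $V\le U$ and $V(\mathbf 1)=1$. Since $\sigma\le p\le1-\sigma$, we have $V(y)\ge y[p]$ for all $y$.

Suppose $V(x)>0$. By symmetry, assume $x_1\ge x_0$, so that $aV(x)=x[p]+(a-1)x_1$. Take any trap at $x$, and let $Q$ be its witness for hypothesis $1$. By (T1),

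$$
x_1\le\Delta\Big(E-\sum_vD(Q_v\|P_1)\Big).
$$

For each source $v$, choose a member of $\mathcal R$ with $v$-th marginal $Q_v$, and let $y^v$ be its successor. Applying (12) to the other sources gives

$$
V(y^v)\ge x[p]+\Delta\big[(1-p)D(Q_v\|P_0)+pD(Q_v\|P_1)+(r-1)\psi(p)-E\big].
$$

Averaging over $v$ and using the bound on $x_1$, we obtain

$$
\frac{\max_vV(y^v)-aV(x)}\Delta\ge\frac1r\sum_v\big[(1-p)D(Q_v\|P_0)+(p+w-1)D(Q_v\|P_1)\big]+(r-1)\psi(p)-aE.
$$

By (12) and symmetry, the right side is at least $F(p)-aE=0$. So $V$ is a potential, which proves (11).

**Step 2: matching traps.** The two divergences of $q_s$ are

$$
d_0(s)=\psi(s)-s\psi'(s),\qquad d_1(s)=\psi(s)+(1-s)\psi'(s).
$$

Define $H$ on $[0,d_0(1)]$ by $H(d_0(s))=d_1(s)$. Its slope at $d_0(s)$ is $-(1-s)/s$, so it is convex and decreasing. By symmetry, it is its own inverse.

Since $F$ is concave and $F'(1/2)<0$, we have $p<1/2$. Put $u=(1-p)/w\le p$, and define

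$$
\alpha=d_0(u),\quad\beta=d_1(p),\quad S=\alpha+(r-1)\beta,\quad h=-F'(p),\quad\epsilon=\frac h{r(a+1)}.
$$

Then $\alpha\le\beta$ and $h\ge0$, with $h=0$ unless $p=1/(a+1)$. In either case, $(1-p)h=ar\epsilon$. Using $h=\psi'(u)-(r-1)\psi'(p)$ and $\psi(s)=(1-s)d_0(s)+sd_1(s)$, we find

$$
H(\alpha)+(r-1)H(\beta)=S+h,\qquad aE=S+(1-p)h+r(a-1)\alpha.
$$

Set $x_0=(S-r\alpha)/a\ge0$ and $x_1=x_0+r\epsilon$. The last identity becomes

$$
E=x_1+r\alpha=x_0+r(\alpha+\epsilon).\tag{13}
$$

Assume for now that

$$
H(\alpha+\epsilon)+(r-1)H(\beta+\epsilon)\le H(\alpha)+(r-1)H(\beta)-r\epsilon,\tag{14}
$$

with the arguments in the domain of $H$. Terms involving $\beta$ are omitted when $r=1$.

We build a trap at $x=(x_0,x_1)$ with $\Delta=1$, using product distributions in which every non-source has its true marginal. Each source has a marginal $q_s$, which we specify by the pair $(d_0(s),d_1(s))$.

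In the witness $Q$ for hypothesis $1$, every source has the pair $(H(\alpha),\alpha)$. In the witness $Q'$ for hypothesis $0$, every source has $(\alpha+\epsilon,H(\alpha+\epsilon))$. Then (13) gives (T1), and any non-source gives (T2). For (T3), include two distributions for each source $v$.

- Give $v$ the marginal $Q_v$, and give the other sources $(H(\beta),\beta)$. The successor is $(x_0+S+h-E,\ x_1+S-E)=a(x_1,x_0)$.
- Give $v$ the marginal $Q'_v$, and give the other sources $(\beta+\epsilon,H(\beta+\epsilon))$. By (14), the successor is at most $(x_0+S+r\epsilon-E,\ x_1+S+h-r\epsilon-E)=a(x_0,x_1)$.

By symmetry, there is a mirror-image trap at $(x_1,x_0)$.

For any $\eta>0$, replace $E$ by $E+\eta$ and add $\eta\mathbf 1$ to both states. The traps remain valid, and their successors do not change. Lemma 4 then applies with some $b<a$. Hence $\Lambda(E+\eta)<a$, and equality holds in (11).

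**Step 3: verifying (14).** There is nothing to prove if $h=0$, which is the case when $F'(1/(a+1))\ge0$. So let $h>0$, $p=1/(a+1)$, and $a\ge r-1$.

If $r=1$, the chord of $H$ from $\alpha$ to $H(\alpha)=\alpha+h$ has slope $-1$. Since $\epsilon\le h$, convexity gives (14).

If $r\ge2$, then $u<p$. The chord of $H$ from $\alpha=d_0(u)$ to $H(\beta)=d_0(p)$ has some width $\ell>0$ and slope $-\mu$, where

$$
a=\frac{1-p}p\le\mu\le\frac{1-u}u=ra-\frac{r-1}a.\tag{15}
$$

Its mirror image, from $\beta$ to $H(\alpha)$, has width $\mu\ell$ and slope $-1/\mu$. Moreover, $h\le\psi'(u)-\psi'(p)=(1+\mu)\ell$, so $\epsilon\le\ell\le\mu\ell$. Convexity now gives

$$
H(\alpha+\epsilon)\le H(\alpha)-\mu\epsilon,\qquad H(\beta+\epsilon)\le H(\beta)-\epsilon/\mu.
$$

These imply (14), because $\mu+(r-1)/\mu-r=(\mu-1)(\mu-r+1)/\mu\ge0$. ∎

For weak signals, the restriction on $a$ and $r$ disappears.

**Corollary 1.** *In the setting of Theorem 3, let each source observe a bit that equals the true hypothesis with probability $(1+\xi)/2$. For every $a>1$ and $r\ge1$,*

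$$
\lim_{\xi\downarrow0}\frac{E^\star(a)}C=
\begin{cases}
\dfrac{4\,[a^2+(r-1)(a-1)]}{(a+1)^2\,[1+r(a-1)]}, & (r-2)(a-1)\le1,\\[3mm]
\dfrac{1+r(a-1)}{a\,[1+(r-1)(a-1)]}, & (r-2)(a-1)\ge1.
\end{cases}\tag{16}
$$

*Proof.* With $\zeta=\operatorname{artanh}\xi$, we have $\psi(s)=\log\cosh\zeta-\log\cosh((1-2s)\zeta)$. In units of $2\zeta^2$, the functions $\psi,d_0,d_1$ converge uniformly to $s(1-s)$, $s^2$, and $(1-s)^2$, and $C\to r/4$. The limiting objective is

$$
F(p)=r(1-p)-(r-1+1/w)(1-p)^2.
$$

Its unconstrained maximizer is at least $1/(a+1)$ exactly when $(r-2)(a-1)\ge1$. Substituting the constrained maximizer in (11) shows that the limit inferior is at least the right side of (16).

For the upper bound, we carry out Step 2 with the limiting functions, for which $H(y)=(1-\sqrt y)^2$ on $[0,1]$. Step 3 verifies (14) when $r\le2$ or $h=0$. In the remaining case, $r\ge3$, $(r-2)(a-1)<1$, and $p=1/(a+1)$. Then $w\le2a$, and

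$$
\epsilon=\frac{(a-1)[1-(r-2)(a-1)]}{(a+1)^2w}\le\frac{a-1}{(a+1)^2w}.
$$

In particular, $\alpha+\epsilon\le\beta+\epsilon\le1$. By (15), $H'(\alpha)+(r-1)H'(\beta)=-ra$. Since $H''(y)=y^{-3/2}/2$ is decreasing, Taylor's theorem reduces (14) to

$$
\frac\epsilon4\big[u^{-3}+(r-1)(1-p)^{-3}\big]\le r(a-1).
$$

The left side is at most $(a-1)(a+1)(w^2+r-1)/(4a^3)$. This is at most $r(a-1)$, because $a+1\le2a$ and $w^2+r-1\le(r+3)a^2\le2ra^2$.

Finally, let $E$ and $x$ be the limiting quantities of Step 2, and fix $\eta>0$. For small $\xi$, the distributions $q_s$ with the same parameters $s$ have normalized divergences within $\eta/r$ of their limits. For the target exponent $E+2\eta$, they form traps at $x+\eta\mathbf 1$ and its mirror image, with successors no larger than those in Step 2. Lemma 4 and Theorem 1 give $E^\star(a)\le E+2\eta$ in normalized units. Letting $\eta\to0$ proves (16). ∎

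The table lists values of (16), together with the best fraction attainable by a fixed schedule.

| Budget | $r=1$ | $r=2$ | $r=3$ | $r=10$ | Fixed schedule |
|---|---|---|---|---|---|
| $a=1.1$ | 0.998 | 0.990 | 0.984 | 0.957 | 0.909 |
| $a=2$ | 0.889 | 0.741 | 0.667 | 0.550 | 0.500 |
| $a=3$ | 0.750 | 0.550 | 0.467 | 0.368 | 0.333 |

**Remark 2.** For $r=1$, (16) equals $4a/(a+1)^2$. For fixed $r$ and $a\downarrow1$, it equals $1-(r-\tfrac34)(a-1)^2+O((a-1)^3)$. In the weak-signal limit, retaining a fraction $1-\delta$ of the centralized exponent therefore takes about $\sqrt{(r-3/4)/\delta}\,\log t$ rounds for small $\delta$. A fixed schedule needs about $\delta^{-1}\log t$.

The two branches of (16) correspond to different traps. In the first, $x_1>x_0$ away from the boundary, and a round can find the evidence reversed. In the second, $x_0=x_1$: one source calls the round while the others exactly cancel its evidence.

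## VII. Conclusion

We characterized the optimal error exponent for distributed learning when the number of network-wide rounds must be logarithmic on every sample path. The converse covers all adaptive and randomized protocols, and a potential-triggered rule matches it. For independent signals, when some agent cannot distinguish the hardest pair, event-triggering adds at most one agent's relative entropy, divided by $a$, to the exponent of the geometric schedule.

For general symmetric signals, we have not determined whether (11) is tight when $a<r-1$ and $F'(1/(a+1))<0$. In that range the exact answer is given only by (3). It also remains open to find the exact trade-off when each link transmission is charged separately, in which case the graph should enter the answer.
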